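# THE SHARP MODULUS OF CONTINUITY FOR GAUSSIAN MIXTURES WITH AN UNKNOWN NONDECREASING VARIANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

We consider univariate Gaussian mixtures whose variance is an unknown nondecreasing function of the mean. Means and variances range over fixed compact intervals, with the variances bounded away from zero. We construct two such mixtures whose densities differ by at most $\varepsilon$ and whose mixing distributions are at Kantorovich distance of order $(\log 1/\varepsilon)^{-1/8}(\log\log 1/\varepsilon)^{-1/4}$. We also prove the matching upper bound, which implies that the model is identifiable. Consequently the minimax rate from $n$ observations is $(\log n)^{-1/8}(\log\log n)^{-1/4}$.

*MSC 2020 subject classifications.* Primary 60E05, 62G05; secondary 35R30, 45B05.

*Key words and phrases.* Gaussian mixtures, identifiability, modulus of continuity, heat polynomials.

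## 1. Problem statement.

Suppose that a density is a mixture of Gaussian densities whose means and variances increase together, and that neither the mixing distribution nor the relation between mean and variance is known. We ask how accurately they are determined by an approximate knowledge of the density.

Let $\varphi(x;m,v)$ be the Gaussian density with mean $m$ and variance $v$. The equation to be inverted is

$$f(x)=\int \varphi(x;m(y),v(y))\,\mu(dy),\qquad x\in\mathbb R,\tag{1.1}$$

where $\mu$ is a probability measure and $m,v$ are nondecreasing, with values in fixed compact intervals of $\mathbb R$ and $(0,\infty)$. The density depends only on the image $G$ of $\mu$ under $(m,v)$, and we write $f=f_G$.

Finite Gaussian mixtures are identifiable [12], whereas mixtures over a parameter set with interior points are not [7], [10]. Bruni and Koch [4] studied the intermediate case of an unknown curve. They stated a general uniqueness theorem, deduced from it a theorem for monotone curves, and obtained continuity of the inverse by compactness. They concluded in their Section 4(a) that the inversion is not ill-conditioned in the weak topology.

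Nguyen and Nguyen [10] have shown that the general uniqueness theorem is false, which removes the basis of the monotone theorem as well. They also characterize exact cancellation of signed measures on a *prescribed* parameter set, and prove identifiability for many known curves. For an unknown curve one must compare measures on two different curves. The union of two monotone curves need not be an identifiable set (Section 4(c)), so the positivity of the two measures has to be used.

Quantitative results are available when all components have the same variance. If that variance is known and the means are bounded, the minimax Kantorovich rate is $\log\log n/\log n$ [13]. Inverse bounds for an unknown common variance are given in [1]. We know of no earlier determination of the modulus of continuity for (1.1).

We show that its order is exactly

$$\omega(\varepsilon)=\Big(\log\frac1\varepsilon\Big)^{-1/8}\Big(\log\log\frac1\varepsilon\Big)^{-1/4}.\tag{1.2}$$

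Thus $G$ is unique and depends continuously on $f$, but this continuity cannot be improved beyond (1.2). The lower bound holds already when $m(y)=y$ and $v$ is smooth with an arbitrarily small prescribed bound on its slope.

Here is an informal account of the exponents. Regard $-v$ as time and the difference of two mixing measures as a system of heat sources and sinks. Data of accuracy $e^{-N}$ resolve time only to within $\tau\approx N^{-1/2}$. Release a polynomially small amount of negative heat at time $-\tau$, and a unit source next to it at time $0$. At unit distance, the negative heat masks the source until the time $T$ at which $\tau/T^2\approx\log N$. By then the source has spread over a length $\sqrt T\approx N^{-1/8}(\log N)^{-1/4}$.

The use of heat potentials and Brownian exit laws for these mixtures is due to [10]. Lemma 4 and the first two steps in the proof of Theorem 2 are quantitative counterparts of exact statements in that paper. Lower bounds by moment matching are standard; see [13]. The new ingredients are the masking construction, its realization by positive measures on monotone curves, and the proof that it is extremal.

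Section 2 contains four lemmas, and Section 3 proves the two bounds. Section 4 treats sampling and the role of the assumptions.

## 2. Notation and preliminary results.

Fix $K,K'>0$ and $0<s_1<s_2$, and put $D=[-K,K]$. We use two classes of mixing measures.

- $\mathcal G$ consists of the probability measures on $D\times[s_1,s_2]$ such that $(m-m')(v-v')\ge0$ for any two points of the support.
- $\mathcal G_0\subset\mathcal G$ consists of the images of probability measures $\mu$ on $D$ under maps $y\mapsto(y,v(y))$, where $v\in C^\infty(D)$, $s_1\le v\le s_2$ and $0\le\dot v\le K'$.

The curves defining $\mathcal G_0$ form a set of type $\Lambda_3$ contained in $\Lambda_5$, in the notation of [4]. They therefore satisfy the hypotheses of both continuity statements in Section 3 of that paper.

The Kantorovich distance $W(G,G')$ is the supremum of $\int g\,d(G-G')$ over 1-Lipschitz functions $g$. Positive constants $c,C$ depend at most on $K,K',s_1,s_2$ and may change from line to line. Throughout, $N$ is a sufficiently large integer and $\varepsilon$ is sufficiently small.

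Let $p(x,t)=(2\pi t)^{-1/2}e^{-x^2/2t}$ for $t>0$, and $p(x,t)=0$ for $t\le0$. Let $\mathcal H_N$ be the real span of the coefficients of $1,z,\dots,z^N$ in $e^{zx-z^2t/2}$. Its elements are polynomials of degree at most $N$ in $x$ and $N/2$ in $t$, and they satisfy $h_t+\frac12h_{xx}=0$. We write $V_h=\max(|h|,|h_x|)$.

We use the inequalities of Markov and Bernstein [3]. If a polynomial $P$ has degree at most $k$ and $|P|\le1$ on $[-1,1]$, then

$$|P'|\le k^2\ \text{ on }[-1,1],\qquad |P(z)|\le\big|z+\sqrt{z^2-1}\big|^k\quad(z\in\mathbb C),\tag{2.1}$$

with the branch of modulus at least one.

The first lemma bounds a heat polynomial by its data on three vertical segments. What matters is that the exponent is $\sqrt N$ rather than $N$.

**LEMMA 1.** *Let $\xi:[-1,1]\to[-1,1]$ be constant on each of three intervals partitioning $[-1,1]$. There is an absolute constant $C_0$ such that, for $h\in\mathcal H_N$, $|x|\le1$ and $|t|<1$,*

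$$|h(x,t)|\le e^{C_0\sqrt N}(1-t^2)^{-N}\sup_{|s|\le1}V_h(\xi(s),s).$$

PROOF. Suppose that $h\neq0$ and that the supremum is at most $1$. Let $\Phi$ be the maximum of $(1-t^2)^NV_h(x,t)$ on $[-1,1]^2$, attained at $(x^*,t^*)$. Put $M=V_h(x^*,t^*)\ge\Phi$. It suffices to show $M\le e^{C_0\sqrt N}$, so assume $M\ge1$.

For $|t|\le\frac12$ we have $V_h\le(4/3)^N\Phi$. By (2.1), $V_h\le(8/3)^N\Phi$ on the whole square, and hence $1-t^{*2}\ge3/8$. Put $r=N^{-1/2}$. Applying (2.1) in $t$ to $(1-t^2)^Nh$ and $(1-t^2)^Nh_x$ gives

$$V_h(x,z)\le Me^{C\sqrt N},\qquad -1\le x\le1,\quad z\in\mathbb C,\quad |z-t^*|\le2r.$$

The function $\xi$ has a constant value $x_0$ on a closed interval $J\subset[t^*-r,t^*+r]$ of length $r/2$. In the disc $|z-t^*|<2r$ slit along $J$, the harmonic measure of $J$ is bounded below on $|z-t^*|\le r$ by an absolute constant. The two-constants theorem [11] therefore gives an absolute $\gamma<1$ such that

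$$V_h(x_0,z)\le\big(Me^{C\sqrt N}\big)^\gamma,\qquad|z-t^*|\le r.$$

Expand $h(\cdot,t^*)$ and $h_x(\cdot,t^*)$ about $x_0$. Using $\partial_x^{2j}=(-2\partial_t)^j$, Cauchy's estimates and $j!/(2j)!\le1/j!$, we get

$$M\le e^{C/r}\max_{|z-t^*|\le r}V_h(x_0,z)\le e^{C\sqrt N}M^\gamma .$$

Since $\gamma<1$, the assertion follows. $\square$

The second lemma removes a small error in the moments by bending and reweighting the segments.

**LEMMA 2.** *Let $-\frac12<t_0<T<\frac12$ with $T-t_0\ge1/N$. Let $\xi$ equal $-1,0,1$ on $[-1,t_0)$, $[t_0,T]$, $(T,1]$, respectively. Let $\rho\ge N^{-7}$ on $[-1,1]$, with $\int\rho\le4$. Suppose that a linear functional $R$ on $\mathcal H_N$ satisfies*

$$|R(h)|\le e^{-\sqrt N}\sup_{|t|\le1}V_h(\xi(t),t).\tag{2.2}$$

*Then there are a function $\alpha$ with $|\alpha|\le1/N$ and a $(1/N)$-Lipschitz function $\beta$ with $\beta(t_0)=\beta(T)=0$ such that, for all $h\in\mathcal H_N$,*

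$$\int_{-1}^1h(\xi+\beta,t)(1+\alpha)\rho\,dt-\int_{-1}^1h(\xi,t)\rho\,dt=R(h).\tag{2.3}$$

PROOF. Let $\chi(t)$ be the distance from $t$ to $\{t_0,T\}$, and set

$$\langle g,h\rangle=\int_{-1}^1(gh+\chi g_xh_x)(\xi(t),t)\,\rho(t)\,dt .$$

Consider a polynomial of degree at most $N$ on one of the three intervals. By Markov's inequality, it keeps half its maximal modulus on a subinterval of length $N^{-3}/4$. On the middle half of that subinterval, $\chi\ge N^{-3}/16$. Hence $V_h(\xi(t),t)\le N^C\|h\|$.

Markov's inequality and $h_{xx}=-2h_t$ now give $|\partial_x^jh(\xi(t),t)|\le N^{C(j+1)}\|h\|$ for every $j$. In particular $\|\cdot\|$ is a norm. By Taylor's series there is a constant $C_1$ such that

$$|h_x|+|h_{xx}|\le N^{C_1}\|h\|\qquad\text{when }|x-\xi(t)|\le N^{-C_1}.$$

For $g\in\mathcal H_N$ with $\|g\|\le e^{-\sqrt N/2}$, take $\alpha(t)=g(\xi(t),t)$ and $\beta(t)=\chi(t)g_x(\xi(t),t)$. These satisfy the stated bounds, and $\beta$ is continuous because $\chi$ vanishes at the jumps of $\xi$. The left side of (2.3) equals $\langle g,h\rangle+Q_g(h)$, where $Q_g$ is continuous in $g$ and $|Q_g(h)|\le N^C\|g\|^2\|h\|$.

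Identify functionals with elements of $\mathcal H_N$. Then $\|R-Q_g\|\le N^Ce^{-\sqrt N}$, so $g\mapsto R-Q_g$ maps the ball $\|g\|\le e^{-\sqrt N/2}$ into itself. Brouwer's theorem gives a fixed point, which solves (2.3). $\square$

The third lemma is the masking construction.

**LEMMA 3.** *Fix $\kappa>0$ and put*

$$\tau=\kappa N^{-1/2},\qquad w=\Big(\frac{\tau}{144\log N}\Big)^{1/4}.$$

*For all large $N$ there are $t_0\in[-w^2,-\tau)$, $T\in[w^2,12w^2]$ and nonnegative measures $H,H'$ of mass at most $2$ in the $(x,t)$-plane with the following properties.*

(a) *$H$ has a unit atom at $(w,0)$ and is carried by*
$$([-1,0]\times\{t_0\})\cup(\{w\}\times[t_0,0])\cup(\{1\}\times[0,T]).$$

(b) *$H'$ is the sum of a measure on $[-1,0]\times\{t_0\}$, a measure with density at least $N^{-7}$ on $\{0\}\times[t_0,T]$, and a measure with density at most $1/w$ on $[0,1]\times\{T\}$.*

(c) *For every $h\in\mathcal H_N$,*
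$$\Big|\int h\,d(H-H')\Big|\le e^{-1/(4\tau)}\max_{-\tau\le t\le0}|h(1,t)|.$$

PROOF. We construct a solution of $u_t=\frac12u_{xx}$ in two stages and read off the measures from its sources and sinks. Put $\eta=N^{-7}$. Note that $w\to0$ and $\tau/w^2\to0$.

(i) *The first stage.* Define

$$\vartheta(z,s)=\sum_{k\ge2}k(k^2-1)e^{-k^2s}\sin kz=\pi(\partial_z^3+\partial_z)\sum_{j\in\mathbb Z}p(z+2\pi j,2s).\tag{2.4}$$

Let $t_0=-\tau-2\pi^{-2}w^2(1-N^{-4})$, and put

$$u(x,t)=\eta\,\vartheta\Big(\frac{\pi x}{w},\,1+\frac{\pi^2(t+\tau)}{2w^2}\Big),\qquad0\le x\le w,\quad t_0\le t\le-\tau .$$

The second argument runs from $N^{-4}$ to $1$. The function $u$ vanishes at $x=0$ and $x=w$, and

$$u_x(0,t)\ge c\eta/w,\qquad u_x(w,t)\ge0 .\tag{2.5}$$

The first inequality is clear from the series. For the second, let $E_k$ be independent standard exponential variables. The sum $\sum_{k\ge1}E_k/k^2$ has density $g(s)=2\sum_{k\ge1}(-1)^{k+1}k^2e^{-k^2s}$; see [2]. Thus $2\vartheta_z(\pi,\cdot)=g+g'$ is the density of $\sum_{k\ge2}E_k/k^2$, and is nonnegative.

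The last expression in (2.4) gives $|\vartheta(z,s)|\le Cs^{-2}e^{-z^2/8s}$ for $0\le z\le\pi$ and $s\le1$. If $P$ has degree at most $N$ and $|P|\le1$ on $[-1,0]$, then $|P(x)|\le e^{2N\sqrt x}$ for $x\ge0$ by (2.1). Hence

$$\Big|\int_0^wP(x)u(x,t_0)\,dx\Big|\le C\eta N^8\int_0^\infty e^{2N\sqrt z-N^4z^2/8}\,dz\le C/N .$$

By the Hahn–Banach theorem there is a signed measure $\nu_0$ on $[-1,0]$, of variation at most $C/N$, such that

$$\int P\,d\nu_0=\int_0^wP(x)u(x,t_0)\,dx,\qquad\deg P\le N.\tag{2.6}$$

Finally, $|\sin kz|\le k\sin z$ on $[0,\pi]$ gives $\vartheta(z,1)=6e^{-4}(2\cos z+\theta(z))\sin z$ with $|\theta|<0.1$. The terminal profile $u_0=u(\cdot,-\tau)$ therefore satisfies

$$\begin{gathered}|u_0(y)|\le C\eta\min(y,w-y)/w,\\ u_0(y)\ge c\eta y/w\ \ \text{on }[0,w/3],\qquad u_0(y)\le-c\eta(w-y)/w\ \ \text{on }[2w/3,w].\end{gathered}\tag{2.7}$$

(ii) *The second stage.* At time $-\tau$ we move the right wall from $w$ to $1$, and at time $0$ we add a unit source at $w$. Let $q_r(y,x)$ be the transition density of Brownian motion killed on leaving $(0,1)$, with $q_r=0$ for $r\le0$. For $0\le x\le1$ and $-\tau<t\le12w^2$ put

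$$\bar u(x,t)=\int_0^wq_{t+\tau}(y,x)u_0(y)\,dy,\qquad u(x,t)=\bar u(x,t)+q_t(w,x).$$

By (2.7) and the maximum principle, $|\bar u|\le C\eta\min(1,x/w)$. The method of images gives

$$\tfrac12\le\frac{q_r(y,x)}{p(x-y,r)-p(x+y,r)}\le1,\qquad0<x,y\le w,\quad0<r\le13w^2.\tag{2.8}$$

Write $r=t+\tau$. From (2.7) and (2.8),

$$\bar u_x(0,t)\ge\frac\eta w\Big(c\int_0^{w/3}-\,C\int_{w/3}^\infty\Big)\frac{y^2}{r}p(y,r)\,dy .$$

This is at least $c\eta/w$ if $r\le c_0w^2$, for a small constant $c_0$. For larger $r$, the unit source contributes at least $c/w^2$ to $u_x(0,t)$, while $|\bar u_x(0,t)|\le C\eta/w$. So the first inequality of (2.5) holds throughout the second stage.

For $r\le\tau$ the same estimates give

$$\bar u(w,t)\le\frac\eta w\Big(-c\int_0^{w/3}+\,C\int_{w/3}^\infty\Big)y\,p(y,r)\,dy<0 .$$

For $t>0$, (2.8) gives $q_t(w,w)\ge c/w$. For $t\ge w^2$ it gives $q_t(w,x)\ge cx/w^2$ on $[0,w]$. Consequently

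$$\begin{gathered}u(w,t)<0\ \text{ for }t\le0,\qquad u(w,t)>0\ \text{ for }t>0,\\ u(\cdot,t)\ge0\ \text{ on }[0,w]\ \text{ for }t\ge w^2 .\end{gathered}\tag{2.9}$$

(iii) *The flux at $x=1$.* Put $\psi(y,r)=(1-y)r^{-1}p(1-y,r)$. The exit density $-\frac12\partial_xq_r(y,1)$ lies between $0$ and $\psi(y,r)$. By images, it is at least $\frac12\psi(y,r)$ when $w/2\le y\le w$ and $r\le13w^2$. Also

$$e^{-(w-y)/r}\le\psi(y,r)/\psi(w,r)\le2e^{-(w-y)/2r},\qquad0\le y\le w .$$

For $t>0$ and $r=t+\tau$, (2.7) and $r/w\to0$ therefore yield

$$C\eta\ \ge\ \frac{\bar u_x(1,t)}{2\psi(w,r)}\ \ge\ \frac\eta w\Big(c\int_0^{w/3}ye^{-y/r}dy-C\int_{w/3}^\infty ye^{-y/2r}dy\Big)\ \ge\ c\eta\tau^2 .$$

For small $r$, the derivative $\partial_r\log\psi(w,r)$ lies between $1/(4r^2)$ and $1/(2r^2)$. Hence $\psi(w,t+\tau)/\psi(w,t)$ is at least $e^{\tau/(16w^4)}=N^9$ when $0<t\le w^2$. It is at most $N^{1/2}$ when $t=12w^2$. It follows that

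$$\begin{aligned}\tfrac12u_x(1,t)&\ge(c\kappa^2N-1)\,\psi(w,t)>0,&&0<t\le w^2,\\ \tfrac12u_x(1,t)&\le(C\eta N^{1/2}-\tfrac12)\,\psi(w,t)<0,&&t=12w^2 .\end{aligned}$$

Define $T=\inf\{t>0:u_x(1,t)<0\}$. Then $w^2\le T<12w^2$, and $u_x(1,t)\ge0$ on $(0,T]$.

(iv) *The sign of $u(\cdot,T)$.* We use the classical argument of Sturm; compare [9]. By the strong Markov property, $u$ on $[w,1]$ is the solution with zero data at $t=-\tau$ and at $x=1$, and with boundary data $u(w,\cdot)$ at $x=w$. These boundary data are $O(t^{-1/2})$ as $t\downarrow0$.

Suppose that $u(x_0,t_1)<0<u(x_1,t_1)$, where $w<x_0<x_1<1$ and $t_1>0$. Multiply the boundary data by $\min(1,j|t|)$. For large $j$ this produces a continuous solution on $[w,1]\times[-\tau,t_1]$ with the same signs at the two points.

By the maximum principle and (2.9), a path on which this solution is positive joins $(x_1,t_1)$ to the side $x=w$ at a positive time. A path on which it is negative joins $(x_0,t_1)$ to that side at a negative time. The two paths must cross, which is impossible.

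If $u_x(1,t_1)<0$, then $u(\cdot,t_1)$ is positive just to the left of $1$, and so it is nonnegative on $[w,1]$. Let such times decrease to $T$, and use (2.9) on $[0,w]$. We obtain

$$0\le u(x,T)\le(2\pi T)^{-1/2}+C\eta\le1/w,\qquad0\le x\le1 .$$

(v) *The measures.* Let $H$ be the sum of the unit atom at $(w,0)$, the measure $\nu_0^+$ at time $t_0$, and the densities $\frac12u_x$ on $\{w\}\times[t_0,-\tau]$ and on $\{1\}\times[0,T]$.

Let $H'$ be the sum of $\nu_0^-$ at time $t_0$, the density $\frac12u_x$ on $\{0\}\times[t_0,T]$, and the density $u(\cdot,T)$ at time $T$.

We have shown that both measures are nonnegative and satisfy (a) and (b). On an interval at whose ends $u$ vanishes, $\frac d{dt}\int hu\,dx=\frac12[hu_x]$. Integrating over both stages, adding the unit source and using (2.6), we find

$$\int h\,d(H-H')=-\tfrac12\int_{-\tau}^0h(1,t)\,u_x(1,t)\,dt,\qquad h\in\mathcal H_N .$$

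The integral of $\frac12|u_x(1,t)|$ over $[-\tau,0]$ is at most $\|u_0\|_1$ times the probability that Brownian motion rises by $1-w$ within time $\tau$. This proves (c).

The two wall densities in $H$ have mass $O(\eta)$: the first because $2\vartheta_z(\pi,\cdot)$ is a probability density, the second because its mass is at most $\|u_0\|_1$. So $H$ has mass $1+o(1)$. By (c) with $h=1$, so does $H'$. $\square$

The last lemma serves the upper bound and does not require monotonicity.

**LEMMA 4.** *Let $G,G'$ be probability measures on $D\times[s_1,s_2]$ with $\|f_G-f_{G'}\|_\infty\le\varepsilon$. Let $\nu$ be the image of $G-G'$ under $(m,v)\mapsto(y,s)=(-m,-v)$. There are $\tau\asymp(\log1/\varepsilon)^{-1/2}$ and a bounded probability density $\rho$ on $[0,\tau]$ such that*

$$u(x,t)=\iint p(x-y,t-s-r)\,\rho(r)\,dr\,\nu(dy,ds)$$

*satisfies $|u(x,t)|\le e^{-c/\tau}$ whenever the points $(y,s)\in\operatorname{supp}\nu$ with $t-\tau\le s\le t$ all have $y\le x$, or all have $y\ge x$.*

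PROOF. Both densities are at most $Ce^{-cx^2}$, so

$$|f_G(x)-f_{G'}(x)|\le C\varepsilon^{1/2}e^{-cx^2}.\tag{2.10}$$

Hence the entire function

$$F(z)=\int e^{zy-z^2s/2}\,d\nu=\int e^{-zx}(f_G-f_{G'})(x)\,dx$$

is bounded by $C\varepsilon^{1/2}e^{C|z|^2}$. Choose $\Theta=c\log(1/\varepsilon)$ so that $|F(z)|\le C\varepsilon^{1/4}$ for $|z|^2\le2\Theta$.

We construct $\rho$ as an infinite convolution, as in [5, Section 1.3]. Put $A=2K+2$ and $k_0=\lceil A\sqrt\Theta\rceil$. Let $\rho$ be the density of a sum of independent variables, uniform on the intervals $[0,8eA^2/\max(k,k_0)^2]$, $k\ge1$. The sum is at most $\tau=16eA/\sqrt\Theta$. For $|\theta|\ge\Theta$, the first $\lceil A|\theta|^{1/2}\rceil$ factors of $\hat\rho(\theta)=\int e^{-i\theta r}\rho(r)\,dr$ have modulus at most $1/e$. Thus $|\hat\rho(\theta)|\le e^{-A|\theta|^{1/2}}$ for these $\theta$.

Let $z=\sqrt{2i\theta}$, with real part $|\theta|^{1/2}$. The Laplace transform of $p(x,\cdot)$ is $e^{-|x|\sqrt{2\lambda}}/\sqrt{2\lambda}$. Therefore, for $x\ge0$,

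$$\int p(x,t-r)\rho(r)\,dr=\frac1{2\pi}\int\hat\rho(\theta)\,z^{-1}e^{-xz+i\theta t}\,d\theta .\tag{2.11}$$

The right side is analytic in $x>-A$. If $t\notin[0,\tau]$, the left side is analytic too, and so (2.11) holds for all $x>-A$.

By symmetry it suffices to treat the alternative $y\le x$ with $x\ge-K$, since the other alternative holds when $x<-K$. Then (2.11) is valid at $(x-y,t-s)$ for every $(y,s)\in\operatorname{supp}\nu$, and

$$u(x,t)=\frac1{2\pi}\int\hat\rho(\theta)F(z)\,z^{-1}e^{-xz+i\theta t}\,d\theta .$$

The range $|\theta|\le\Theta$ contributes at most $C\varepsilon^{1/4}e^{C\sqrt\Theta}$. Since $|F(z)|\le2e^{K|\theta|^{1/2}}$, the remaining range contributes at most $Ce^{-2\sqrt\Theta}$. $\square$

## 3. Main results.

We begin with the lower bound, which holds in the smaller class and for the distribution of the mean alone.

**THEOREM 1.** *For every sufficiently small $\varepsilon>0$ there are $G,G'\in\mathcal G_0$, with mixing distributions $\mu,\mu'$ on $D$, such that*

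$$\|f_G-f_{G'}\|_\infty\le\varepsilon,\qquad W(G,G')\ge W(\mu,\mu')\ge c\,\omega(\varepsilon).$$

PROOF. (i) *Matching moments.* Apply Lemma 3 with $\kappa=1/(4C_0+8)$, and let $\xi$ be as in Lemma 2. By Lemmas 1 and 3(c), the functional $R(h)=\int h\,d(H-H')$ satisfies (2.2). Let $\rho$ be the vertical density of $H'$ on $[t_0,T]$, and let $\rho=1$ elsewhere on $[-1,1]$. Take $\alpha,\beta$ from Lemma 2.

Form $\bar H$ by adding to $H$ the length measure on $\{-1\}\times[-1,t_0]$ and on $\{1\}\times[T,1]$. Form $\bar H'$ by replacing the vertical part of $H'$ with the image of $(1+\alpha)\rho\,dt$ under $t\mapsto(\xi(t)+\beta(t),t)$, $|t|\le1$.

Both measures are nonnegative and are carried by $[-2,2]\times[-1,1]$. By (2.3) they agree on $\mathcal H_N$. In particular they have the same mass, which lies between $1$ and $4$.

The function $F(z)=\int e^{zx-z^2t/2}\,d(\bar H-\bar H')$ thus vanishes to order $N+1$ at the origin, and $|F(z)|\le Ce^{|z|^2}$. Schwarz's lemma on the disc of radius $\sqrt N$ gives $|F(z)|\le Ce^{-N}$ for $|z|\le e^{-2}\sqrt N$. For other $z$ we have $N\le e^4|z|^2$. Hence

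$$|F(z)|\le Ce^{-N+56|z|^2},\qquad z\in\mathbb C.\tag{3.1}$$

(ii) *Passing to mixtures.* Put $v_0=(s_1+s_2)/2$. Fix $a>0$ with

$$3a\le K,\qquad2a\le K',\qquad2a^2\le s_2-s_1,\qquad56a^2\le v_0/4 .$$

Multiply $\bar H$ and $\bar H'$ by $e^{-x-t/2}$, and take their images under

$$m=-a(x+t),\qquad v=v_0-a^2t .$$

Call the images $ZG$ and $Z'G'$, where $G,G'$ are probability measures. Then $c\le Z,Z'\le C$, and $|Z-Z'|=|F(-1)|\le Ce^{-N}$. Direct substitution gives

$$\int e^{i\theta x}(Zf_G-Z'f_{G'})(x)\,dx=e^{-v_0\theta^2/2}F(-1-ia\theta).$$

By (3.1) and Fourier inversion, $\|f_G-f_{G'}\|_\infty\le Ce^{-N}$.

On the support of $\bar H$, the coordinate $x$ does not decrease as $t$ increases. The same holds for $x-\beta(t)$ on the support of $\bar H'$, because $\beta$ vanishes at the times of the two horizontal segments. On either support, therefore, $t<t'$ implies

$$(x'+t')-(x+t)\ge(t'-t)/2 .$$

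So on the support of $G$, and on that of $G'$, the variance is a nondecreasing $2a$-Lipschitz function of the mean. Extend these two functions by linear interpolation and by constants, and then mollify them. This leaves $\mu,\mu'$ unchanged and, at a fine enough scale, changes the densities by less than $e^{-N}$. We now have two elements of $\mathcal G_0$.

(iii) *Separation.* The function $g=(w/2-|x+t-w|)^+$ is a $(1/a)$-Lipschitz function of $m$. The atom at $(w,0)$ gives $\int g\,d\mu\ge we^{-w}/(2Z)$.

Outside the horizontal segment at time $T$, the support of $\bar H'$ satisfies $x+t\le12w^2+2/N$ or $x+t\ge1-2/N$, so $g$ vanishes there. On that segment the weighted density is at most $1/w$. Thus $\int g\,d\mu'\le w/(4Z')$.

Since $Z/Z'\to1$, we conclude that

$$W(\mu,\mu')\ge cw\ge cN^{-1/8}(\log N)^{-1/4}.$$

Take $N=\lceil2\log(1/\varepsilon)\rceil$. $\square$

The next theorem shows that no example does better, even in the larger class.

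**THEOREM 2.** *If $G,G'\in\mathcal G$ and $\|f_G-f_{G'}\|_\infty\le\varepsilon$, with $\varepsilon$ sufficiently small, then*

$$W(G,G')\le C\omega(\varepsilon).$$

*In particular, $f_G=f_{G'}$ implies $G=G'$.*

PROOF. Take $\tau,\rho,u$ from Lemma 4, and let $\delta=e^{-c/\tau}$ be the bound given there. Put

$$T=\Big(\frac{18(2K+1)^2\tau}{\log(1/\tau)}\Big)^{1/2},\qquad d=\sqrt T\asymp\omega(\varepsilon).$$

Call a quantity *negligible* if it is uniformly $O(\tau^j)$ for every $j$. Examples are $\delta e^{C/T}$, $e^{-cd/T}$ and $e^{-cT/\tau}$.

Let $H$ be the law of $(-m,-v+r)$, where $(m,v)$ has law $G$ and $r$ is independent with density $\rho$. Define $H'$ similarly. Then $u=p*(H-H')$ and $W(G,G')\le W(H,H')+2\tau$.

(i) *The region between the curves.* Let $\gamma(t)$ be the largest value of $-m$ over points of $\operatorname{supp}G$ with $-v\le t$, or $-K$ if there are none. The function $\Gamma(t)=\tau^{-1}\int_t^{t+\tau}\gamma$ is continuous and nondecreasing. Since $G\in\mathcal G$, we have $\Gamma(-v-\tau)\le-m\le\Gamma(-v)$ on $\operatorname{supp}G$. Hence

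$$\Gamma(s-2\tau)\le y\le\Gamma(s),\qquad(y,s)\in\operatorname{supp}H.\tag{3.2}$$

Define $\Gamma'$ from $G'$ in the same way, and put

$$a(t)=\min(\Gamma,\Gamma')(t-2\tau)-\tau,\qquad b(t)=\max(\Gamma,\Gamma')(t)+\tau .$$

The open set $\Omega=\{(x,t):a(t)<x<b(t)\}$ contains the supports of $H$ and $H'$. By Lemma 4, $|u|\le\delta$ outside $\Omega$.

Under $E_{y,s}$, let $X$ be Brownian motion with $X_s=y$, and let $\zeta$ be the exit time of $(X_t,t)$ from $\Omega$. Let $U(x,t)$ and $U'(x,t)$ be the integrals of the killed transition density against $H$ and $H'$.

Decompose $p$ at the first exit of the time-reversed path from $\Omega$. This shows that $u-(U-U')$, at a point of $\Omega$, is the expectation of $u$ at that exit point. Therefore

$$|u-(U-U')|\le\delta\quad\text{everywhere}.\tag{3.3}$$

(ii) *Reduction to the mass far from the other curve.* Let $g$ be 1-Lipschitz. Subtract a constant, cut off, and mollify at scale $\tau$. This changes $\int g\,d(H-H')$ by $O(\tau)$. It makes $g$ smooth and $C$-Lipschitz, with support in a fixed ball and $|g_{xx}|\le C/\tau$.

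Dynkin's formula, applied to the killed and to the free motion, gives

$$\int E_{y,s}\,g(X_\zeta,\zeta)\,d(H-H')=\iint(U-U'-u)(g_t+\tfrac12g_{xx})\,dx\,dt=O(\delta/\tau).$$

Writing $\Delta(y,s)=E_{y,s}(|X_\zeta-y|+\zeta-s)$, we obtain

$$W(G,G')\le C\tau+C\int\Delta\,d(H+H').\tag{3.4}$$

The stopped motion is a bounded martingale, and $X_\zeta\ge a(s)$ because $a$ is nondecreasing. Thus $E|X_\zeta-y|\le2(y-a(s))$ and $E(\zeta-s)=E(X_\zeta-y)^2\le C(y-a(s))$. Applying these bounds after time $s+2T$ gives

$$\Delta(y,s)\le Cd+C\,(y-a(s+2T))^+ .$$

By (3.2), this is at most $Cd+C(y-\Gamma'(s+T))^+$ on $\operatorname{supp}H$. In view of (3.4) and the symmetry between $G$ and $G'$, it suffices to prove

$$I:=\int_S\big(y-\Gamma'(s+T)\big)\,dH\le Cd,\tag{3.5}$$

where $S=\{(y,s)\in\operatorname{supp}H:\ y\ge\Gamma'(s+T)+d\}$.

(iii) *Mass in $S$ must be masked by earlier negative heat.* Put $t_k=k\tau$. Let $S_k$ be the part of $S$ with $t_k+2\tau\le s<t_k+3\tau$. We consider only the $O(1/\tau)$ indices for which $S_k$ is nonempty. Define

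$$x_k=\max\{\Gamma(t_k),\ \Gamma'(t_k+T)+d\},\qquad w_k=x_k-\Gamma'(t_k+T).$$

Then $-K\le x_k\le y\le K$ on $S_k$, and $d\le w_k\le2K$. Also $b(t)\le x_k+\tau$ for $t\le t_k$.

Let $\bar x=K+1$. The point $(\bar x,t_k+T)$ lies outside $\Omega$. Express $u$ there through $u(\cdot,t_k)$ and the later sources. By (3.3) and the positivity of $H$,

$$\begin{aligned}\int_{S_k}p(\bar x-y,t_k+T-s)\,dH\le2\delta&+\int p(\bar x-x,T)\,U'(x,t_k)\,dx\\&+\int_{\{s\ge t_k\}}p(\bar x-y,t_k+T-s)\,dH' .\end{aligned}$$

Divide by $p(\bar x-x_k,T)\ge e^{-C/T}$. The three resulting ratios are estimated as follows.

- On $S_k$, the ratio is at least $\exp\{(y-x_k)/T-3(2K+1)^2\tau/T^2\}=\tau^{1/6}e^{(y-x_k)/T}$.
- Where $U'(x,t_k)>0$ we have $x\le x_k+\tau$, and the ratio is at most $Ce^{(x-x_k)/T}$.
- In the last integral only $s<t_k+T$ contributes. There $y\le\Gamma'(t_k+T)\le x_k-d$, and the ratio is at most $e^{-d/T}$.

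On $S_k$ we also have

$$y-\Gamma'(s+T)\le w_k+y-x_k\le w_ke^{(y-x_k)/T},$$

because $w_k\ge T$. Summing over $k$ gives, up to a negligible term,

$$I\le C\tau^{-1/6}\int\Sigma\,dH',\qquad\Sigma(y,s)=\sum_{k:\,t_k>s}w_k\,E_{y,s}\big[e^{(X_{t_k}-x_k)/T};\ \zeta>t_k\big].\tag{3.6}$$

(iv) *Little negative heat is available.* We show that $\Sigma\le C\sqrt\tau$ on $\operatorname{supp}H'$. Fix $(y,s)$ in this support and let

$$\sigma=\inf\{t\ge s:\Gamma'(t)\le\Gamma(t)\}\in[s,\infty].$$

If $s<t_k\le\sigma$, then $b(t_k)=\Gamma'(t_k)+\tau\le x_k-d+\tau$, and the $k$th term is negligible.

Suppose now that $t_k>\sigma$, and put

$$a_0=\Gamma'(\sigma)-\tau,\qquad b_k=x_k+\tau,\qquad l_k=b_k-a_0\ge w_k\ge d .$$

On $\{\zeta>\sigma\}$ we have $X_\sigma\le a_0+2\tau$. If $\sigma=s$, this follows from (3.2) for $H'$. Otherwise it follows from $\Gamma(\sigma)=\Gamma'(\sigma)$. Hence

$$E_{y,s}\big[(X_{\sigma+2\tau}-a_0)^+;\ \zeta>\sigma\big]\le C\sqrt\tau .\tag{3.7}$$

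The integrand in the $k$th expectation is at most $2$. We may discard the paths that exceed $a_0+l_k/3$ during $[\sigma,\sigma+2\tau]$, since their probability is negligible. We may also discard those with $X_{t_k}<b_k-l_k/3$, since on them the integrand is negligible. This disposes of the terms with $t_k\le\sigma+2\tau$.

For the remaining terms let $r_k=t_k-\sigma-2\tau>0$. Since $a(t)\ge a_0$ for $t\ge\sigma+2\tau$, a surviving path stays in $(a_0,b_k)$ during $[\sigma+2\tau,t_k]$. The killed kernel of the unit interval satisfies

$$q_r(z,x)\le Cz(1-x)e^{-r},\qquad z\le\tfrac13,\quad x\ge\tfrac23,\quad r>0 .$$

Indeed, $|\partial_z\partial_xq_r|\le Ce^{-r}$ there, by images for $r\le1$ and by the sine series for $r\ge1$. After scaling, the killed density from $z$ in the left third of $(a_0,b_k)$ to $x$ in its right third is at most

$$\frac{C(z-a_0)(b_k-x)}{l_k\,(l_k^2+r_k)} .$$

Moreover $\int_{-\infty}^{b_k}(b_k-x)e^{(x-x_k)/T}dx\le2T^2$. By (3.7), the $k$th term is therefore at most $C\sqrt\tau\,T^2/(T+r_k)$, up to a negligible error. The numbers $r_k$ are at least $\tau$ apart, and there are $O(1/\tau)$ of them. Thus

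$$\Sigma\le C\sqrt\tau\;T^2\,\tau^{-1}\log(1/\tau)\le C\sqrt\tau .$$

Now (3.6) gives $I\le C\tau^{1/3}$. Since $d\asymp\tau^{1/4}(\log1/\tau)^{-1/4}$, this proves (3.5). $\square$

**REMARK.** In $\mathcal G_0$, the equality $G=G'$ means that $\mu=\mu'$ and $v=v'$ $\mu$-almost everywhere. More generally, let $\lambda=(m,v)$ and $\lambda'=(m',v')$ be continuous, injective and componentwise nondecreasing on a compact interval. If their mixtures coincide, then $\lambda'^{-1}\circ\lambda$ is a homeomorphism between the supports that carries $\mu$ to $\mu'$. This recovers, on the supports and for nondecreasing curves, the uniqueness up to a change of variable asserted in [4, Theorem 3].

## 4. Additional results.

(a) *Estimation from a sample.* Suppose that $n$ independent observations with density $f_G$ are available. Then

$$\inf_{\hat G}\sup_{G\in\mathcal G}E\,W(\hat G,G)\ \asymp\ \inf_{\hat\mu}\sup_{G\in\mathcal G_0}E\,W(\hat\mu,\mu)\ \asymp\ (\log n)^{-1/8}(\log\log n)^{-1/4}.\tag{4.1}$$

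For the lower bound, apply Theorem 1 with $\varepsilon=n^{-4}$. By (2.10), the two sample distributions are at total variation distance $O(1/n)$. Every estimator therefore has risk at least $c\,\omega(n^{-4})$ under one of them.

For the upper bound, choose $\hat G$ from a countable dense subset of $\mathcal G$ so as to minimize, within $n^{-1/4}$, the uniform distance between its mixture distribution function and the empirical one. By the Dvoretzky–Kiefer–Wolfowitz inequality [8], the fitted and true distribution functions differ by at most $3n^{-1/4}$, except with probability at most $2e^{-2\sqrt n}$. The densities have uniformly bounded derivatives, so they then differ by at most $Cn^{-1/8}$. Theorem 2 gives (4.1).

(b) *Qualitative regularity.* The pair in Theorem 1 may be replaced by any sufficiently close pair. We may therefore require both variance functions to be strictly increasing polynomials, and both mixing distributions to have smooth positive densities on $D$. Such assumptions do not improve the modulus unless they come with uniform bounds.

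(c) *Monotonicity and positivity.* Neither assumption can be dropped from Theorem 2. This follows from the exit-law argument of [10].

Let $v\ge v'$ be smooth variance functions that differ exactly on an open interval inside $D$. Suppose that $v$ is constant near a point $y_0$ of that interval. Let $B$ be standard Brownian motion, and stop $(y_0+B_t,\,v(y_0)-t)$ at the first positive time at which it meets either graph. By optional stopping, $\varphi(\cdot\,;y_0,v(y_0))$ is the mixture whose mixing measure is the exit law.

If $v$ is constant on $D$, the exit law lies on the graph of $v'$. An arbitrarily shallow dip in the variance function thus destroys uniqueness.

If instead $v$ and $v'$ are both nondecreasing, subtract from the initial atom the part of the exit law that lies on the graph of $v$. The result is a signed measure on that graph with the same mixture as a positive measure on the graph of $v'$. The two differ at $(y_0,v(y_0))$. So the extension to signed measures in [4, Section 4(e)] fails even for nondecreasing curves.

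## 5. Concluding remarks.

For univariate Gaussian mixtures with a compact parameter range, knowing that the variance is nondecreasing in the mean is enough to identify the mixing measure. The cost of not knowing the variance function is large: the rate $\log\log n/\log n$ for a known constant variance becomes (4.1). By reflection, the same results hold when the variance is known to be nonincreasing.

Theorem 1 is a lower bound for every class containing $\mathcal G_0$. Theorem 2 assumes a common direction of monotonicity, and we have not compared an increasing variance function with a decreasing one. The extremal curves have flat pieces and sharp bends, so a positive lower bound on the slope, or a uniform bound on the curvature, may lead to a different modulus. These cases and the multivariate problem are not treated here.

## REFERENCES

[1] BARILETTO, N., LE, D., RINALDO, A. and HO, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

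[2] BIANE, P., PITMAN, J. and YOR, M. (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bull. Amer. Math. Soc.* **38** 435–465.

[3] BORWEIN, P. and ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

[4] BRUNI, C. and KOCH, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.* **13** 1341–1357.

[5] HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

[6] KARATZAS, I. and SHREVE, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York. (General reference for killed Brownian motion and the method of images.)

[7] LE, D., BARILETTO, N., RINALDO, A. and HO, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

[8] MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

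[9] MATANO, H. (1982). Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* **29** 401–441.

[10] NGUYEN, N. N. and NGUYEN, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

[11] RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge Univ. Press.

[12] TEICHER, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.

[13] WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
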